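# A Square-Root Law for Polynomial-Time Contextual CDF Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual CDF regression, responses are drawn from an unknown convex combination of $d$ known context-dependent distributions. Existing estimators have error $\tilde O(n^{-1/4})$ on an arbitrary basis, and approach the parametric rate $n^{-1/2}$ under sparsity and eigenvalue conditions. We ask whether a polynomial-time estimator can dispense with such conditions and match the minimax risk $\mathfrak R$ of whichever basis it is given. Under the planted clique hypothesis it cannot, and we determine the exact exponent of the loss. A Dantzig selector with optimized test functions has error $\tilde O(\sqrt{\mathfrak R})$ on every basis, while no polynomial-time estimator guarantees $\mathfrak R^{1/2+\varepsilon}$, either for the CDFs or for the weights. For the CDFs, the gap is as large as possible. There are bases with $d\le n^2$ and minimax risk $O(\log n/\sqrt n)$ over the entire simplex on which no polynomial-time estimator, proper or improper, achieves $n^{-1/4-\varepsilon}$. This happens although the parameter set is a simplex and the log-likelihood is concave. It also separates CDF regression from Gaussian linear regression over the $\ell^1$-ball, where nearly minimax prediction is known to be efficient for every design.

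## 1 Introduction

For a single cumulative distribution function (CDF), statistical and computational efficiency go together. The empirical CDF is obtained by sorting, and it converges at the optimal rate (Dvoretzky et al., 1956). Zhang et al. (2024) extended CDF estimation to responses that depend on a context, modeling the conditional CDF as a convex combination of $d$ known basis functions.

Azizzadenesheli et al. (2024) studied this model for large $d$. For $s$-sparse weights, their lasso and Dantzig estimators have error $\tilde O(\sqrt{s/n})$ under restricted eigenvalue or isometry conditions. Without such conditions, their elastic net has error $\tilde O(\sqrt s/n^{1/4})$. They asked for weaker and unified conditions. Their lower bound is a worst case over bases, so it leaves open what is achievable on a given basis.

The most complete answer would be an efficient estimator that needs no condition at all and is nearly as accurate, on each basis, as the best estimator for that basis. There is reason to expect one. Without a hard sparsity constraint, the parameter set is a simplex and maximum likelihood is a convex program. Moreover, such an estimator exists for prediction in Gaussian linear regression over the $\ell^1$-ball (Zhang, 2013).

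We show that, under the planted clique hypothesis, no such estimator exists for CDF regression. The best guarantee available in polynomial time is the *square root* of the minimax risk. In particular, the rates $n^{-1/2}$ and $n^{-1/4}$ can be the statistical and the computational rate of the same family of bases.

### 1.1 Outline

Section 1.2 fixes the model, and Appendix A collects notation. Section 2 reviews earlier work, and Section 3 states the results and explains their proofs. Section 4 proves the main lower bound. The upper bound and the lower bound for the weights are proved in Appendices B and C.

### 1.2 Model and Setup

We use the fixed design setting, with responses in $[0,1]$ and the uniform measure $\mathfrak m$. At the $j$th context, the basis is a vector $\Phi_j$ of $d\ge2$ CDFs. The responses $y^{(1)},\dots,y^{(n)}$ are independent, and $y^{(j)}$ has CDF $\theta^\top\Phi_j$ for an unknown $\theta\in\Delta^{d-1}$. The Gramian matrix is
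$$U_n=\frac1n\sum_{j=1}^n\int\Phi_j\Phi_j^\top\,d\mathfrak m .$$

An *instance* is a table of the $nd$ basis distributions, each finitely supported with rational locations and masses. For a positive semidefinite matrix $A$, the minimax risk of the instance is
$$\mathfrak R_A=\inf_{\hat\theta}\sup_{\theta\in\Delta^{d-1}}\mathbb E_\theta\|\hat\theta-\theta\|_A .$$
The two cases of interest are $A=U_n$, which measures error in the CDFs, and $A=I$, which measures error in the weights.

A *polynomial-time estimator* is a randomized algorithm that reads an instance and its responses, and runs in time polynomial in their length. When estimating the CDFs, it may be *improper* and output arbitrary step functions $\hat F_1,\dots,\hat F_n$. Its loss is then
$$\|\hat F-F_\theta\|_n=\Big(\frac1n\sum_{j=1}^n\int(\hat F_j-\theta^\top\Phi_j)^2\,d\mathfrak m\Big)^{1/2}.$$
This equals $\|\hat\theta-\theta\|_{U_n}$ when $\hat F_j=\hat\theta^\top\Phi_j$.

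## 2 Related Work

Efficient estimators that are nearly minimax on every instance are known for several convex problems. Donoho & Liu (1991) characterized the risk of a linear functional by a two-point modulus. Juditsky & Nemirovski (2009) and Polyanskiy & Wu (2019) attain it by convex programming. Zhang (2013) treats prediction over the $\ell^1$-ball with an arbitrary design, and Neykov (2026) treats symmetric norm balls. The polyhedral estimates of Juditsky & Nemirovski (2020; 2022) apply to general convex sets and to mixture proportions, and are nearly minimax under additional structural assumptions. Our upper bound is a short application of their ideas. Our lower bounds show that near-optimality cannot extend to all instances, even on the simplex.

Computational lower bounds in regression usually concern hard sparsity. Zhang et al. (2014) prove one for estimators required to output a sparse vector, and Zhang et al. (2017) prove that coordinate-separable M-estimators can be limited to the slow rate. Buhai et al. (2024), Gupte et al. (2024), and Kelner et al. (2024) obtain conditional lower bounds for improper learners. These problems have nonconvex parameter sets. The convex denoising tradeoffs of Chandrasekaran & Jordan (2013) arise from constraint sets that are expensive to optimize over. Neither source of difficulty is present here.

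Planted clique reductions in statistics were developed by Berthet & Rigollet (2013) and Ma & Wu (2015). The closest precursors of our construction are the hardness results for certifying restricted isometry (Koiran & Zouzias, 2014; Wang et al., 2016). Hardness of certification does not itself imply hardness of estimation, since an estimator need not certify its accuracy. Related devices in learning theory include side information that is hard to exploit (Shalev-Shwartz et al., 2012) and witnesses hidden in the description of a learning problem (Blanc et al., 2025).

Our construction also draws on sparse random sketches (Charikar et al., 2002), sign statistics from one-bit compressed sensing (Plan & Vershynin, 2013), and the connection between halfspace depth and random convex hulls (Wendel, 1962; Hayakawa et al., 2023).

## 3 Main Results

### 3.1 Upper Bound

Least squares over the simplex satisfies
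$$\mathbb E_\theta\|\hat\theta-\theta\|_{U_n}\le C\Big(\frac{\log 2d}{n}\Big)^{1/4}\tag{1}$$
on every instance. This follows from the basic inequality for least squares, the bound $\|\hat\theta-\theta\|_1\le2$, and Azizzadenesheli et al. (2024, Lemma 1). The next theorem gives a guarantee relative to the minimax risk, in any weighted norm.

**Theorem 1** (Square-root upper bound). *Let $A$ be a rational positive semidefinite matrix and let $D=\max_{i,l}\|e_i-e_l\|_A$. There is a polynomial-time estimator, taking $A$ as an additional input, such that on every instance*
$$\sup_{\theta\in\Delta^{d-1}}\mathbb E_\theta\|\hat\theta-\theta\|_A^2\le C\,D\,\mathfrak R_A\sqrt{\log 2d}.$$

The proof is in Appendix B. We estimate $d$ linear functionals nearly optimally and fit them in the $\ell^\infty$-norm, as a Dantzig selector does. Hölder's inequality then produces the square root. Note that $D\le\sqrt2$ for both $A=U_n$ and $A=I$.

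### 3.2 Lower Bound for the CDFs

Let $\mathcal G(\nu,\delta)$ be the random graph on $\nu$ vertices with edge probability $1/2$ in which a uniformly random set of $\lfloor\nu^{1/2-\delta}\rfloor$ vertices is made into a clique.

**Hypothesis 1** (Planted clique). *There is no $\delta\in(0,1/2)$ for which a randomized polynomial-time algorithm finds a clique of size $\lfloor\nu^{1/2-\delta}\rfloor$ in $\mathcal G(\nu,\delta)$ with probability at least $1/2$ for all large $\nu$.*

This is the search form of the standard hypothesis (Jerrum, 1992; Alon et al., 1998), and it is implied by the usual detection form. Our main result is that (1) cannot be improved in polynomial time, even on instances where the parametric rate is attainable.

**Theorem 2** (CDF lower bound). *There is an absolute constant $C_0$ such that the following holds under Hypothesis 1. For every $\varepsilon>0$, no polynomial-time estimator, proper or improper, satisfies*
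$$\sup_{\theta\in\Delta^{d-1}}\mathbb E_\theta\|\hat F-F_\theta\|_n\le n^{-1/4-\varepsilon}$$
*on all instances with $n$ sufficiently large, $d\le n^2$, and*
$$\mathfrak R_{U_n}\le\frac{C_0\log n}{\sqrt n}.$$

The proof is in Section 4. It must produce an instance that is statistically easy at *every* parameter, yet whose responses at one parameter can be simulated without knowing the clique. Three ingredients achieve this.

- The basis functions are indexed by pairs of vertices. A perturbation of the weights with small Euclidean norm then changes the CDFs very little, except in one direction that encodes the clique.
- Half of the contexts sample a multiscale sketch of the weights. The sketch determines the weights of the pairs to Euclidean accuracy nearly $n^{-1/2}$, uniformly over the simplex. An estimator that knows the clique has only one scalar left to estimate.
- The sketch has fewer rows than there are pairs inside the clique. Hence some mixture of those pairs is annihilated by it exactly, and its sketch responses can be made independent of the graph.

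### 3.3 Lower Bound for the Weights

For the weights, the square-root loss already occurs with Bernoulli CDFs, the family used in the experiments of Azizzadenesheli et al. (2024).

**Theorem 3** (Weight lower bound). *Assume Hypothesis 1. For every $\varepsilon>0$, no polynomial-time estimator satisfies*
$$\sup_{\theta\in\Delta^{d-1}}\mathbb E_\theta\|\hat\theta-\theta\|\le n^{-1/12-\varepsilon}$$
*on all instances with $n$ sufficiently large, $d\le n$, Bernoulli basis distributions with parameters in $[1/4,3/4]$, and $\mathfrak R_I\le n^{-1/6+\varepsilon}$.*

The proof, in Appendix C, adds basis functions whose weights copy the hidden direction. The three theorems together determine the optimal exponent.

**Corollary 1** (Square-root law). *Assume Hypothesis 1, and let $A=U_n$ or $A=I$. The largest $a$ for which some polynomial-time estimator has risk at most $\operatorname{polylog}(nd)\,\mathfrak R_A^{\,a}$ on every instance is $a=1/2$.*

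*Proof.* Theorem 1 and Jensen's inequality give $a=1/2$. Any larger $a$ contradicts Theorem 2 or Theorem 3 for small enough $\varepsilon$. ∎

### 3.4 Comparison to Finite-Dimensional Regression

In Gaussian linear regression, one Gramian matrix defines both the prediction loss and the information in the data. Zhang (2013, Theorem 2) shows that, over the $\ell^1$-ball, a polynomial-time estimator is within $O(\log d)$ of the minimax squared prediction risk for every design.

In CDF regression, $U_n$ defines the loss but does not determine the information. Two distributions can have nearly equal CDFs and disjoint supports. Theorem 2 shows that this extra information can improve the rate from $n^{-1/4}$ to $n^{-1/2}$, and that it cannot in general be used efficiently. Thus the two regression problems have different computational behavior, although their lasso bounds coincide.

The basis is part of the input in our lower bounds, as it is in the positive results of Zhang (2013) and Juditsky & Nemirovski (2020). Time spent tuning an estimator to the basis therefore counts toward its running time.

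## 4 Proof of the CDF Lower Bound

Fix $\delta\in(0,1/10]$ and draw a graph from $\mathcal G(\nu,\delta)$ with planted clique $Q$. Write $G_{uv}=1$ for an edge and $G_{uv}=-1$ otherwise. Set
$$N=\lfloor\nu/4\rfloor,\quad K=\lfloor\nu^{1/2-\delta}/6\rfloor,\quad L=\lceil\log N\rceil,\quad m=\lfloor K^2/L^2\rfloor,\quad\gamma=\frac{K}{L\lceil\sqrt N\rceil}.$$
Note that $\sqrt N/K\asymp N^\delta$ exceeds every fixed power of $L$. We take $N$ large throughout.

Fix four disjoint vertex sets $V_0,\dots,V_3$ of size $N$, and let $Q_i=Q\cap V_i$. With high probability, $K\le|Q_i|\le2K$ for every $i$. We condition on such a $Q$ and write
$$R=Q_0,\qquad P=Q_1\times Q_2 .$$
Define a matrix with rows indexed by $V_0$ and columns indexed by *pairs* in $V_1\times V_2$:
$$B_{j,(u,v)}=G_{ju}G_{jv}.$$

### 4.1 One Hidden Direction

We use the following form of the restricted isometry theorem for bounded orthonormal systems.

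**Lemma 1** (Rudelson & Vershynin, 2008; Foucart & Rauhut, 2013, Theorem 12.31). *Let $W\in\{\pm1\}^{r\times p}$ have i.i.d. rows with second moment matrix $I$. With probability at least $1-p^{-\log^3p}$, every $x\in\mathbb R^p$ satisfies*
$$\tfrac12\sqrt r\,\|x\|-C\log^2p\,\|x\|_1\le\|Wx\|\le2\sqrt r\,\|x\|+C\log^2p\,\|x\|_1 .$$

The cited theorem states that $W/\sqrt r$ has restricted isometry constant at most $1/2$ at order $h=\lfloor cr/\log^4p\rfloor$. To deduce the display, split $x$ into blocks of size $h$ in decreasing order of magnitude. The Euclidean norms of all blocks after the first sum to at most $\|x\|_1/\sqrt h$. If $h=0$, the display is trivial.

**Lemma 2** (Hidden direction). *With high probability, every $x\in\mathbb R^{V_1\times V_2}$ satisfies*
$$\|Bx-x(P)\mathbf 1_R\|\le6\sqrt N\,\|x\|+CL^2\|x\|_1 .\tag{2}$$

*Proof.* The rows of $B$ outside $R$ are i.i.d. with second moment matrix $I$. By Lemma 1, they contribute at most $2\sqrt N\|x\|+CL^2\|x\|_1$.

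For $j\in R$, we have $G_{ju}=1$ whenever $u\in Q_1\cup Q_2$. Hence
$$[Bx]_j-x(P)=\sum_{u\notin Q_1}x(\{u\}\times Q_2)\,G_{ju}+\sum_{v\notin Q_2}x(Q_1\times\{v\})\,G_{jv}+\sum_{u\notin Q_1,\,v\notin Q_2}x_{uv}\,G_{ju}G_{jv}.$$
The signs on the right form an orthonormal system and are independent across $j$. Each coefficient merges at most $2K$ entries of $x$. So the coefficient vector $\tilde x$ satisfies $\|\tilde x\|_1\le\|x\|_1$ and $\|\tilde x\|\le\sqrt{2K}\|x\|$. Since $|R|\le2K$, Lemma 1 bounds the contribution of these rows by $4K\|x\|+CL^2\|x\|_1$. Finally, $K\le\sqrt N$. ∎

Call a probability vector $\pi$ on a finite set $T$ *flat* if all its entries are at most $4/|T|$. If $\pi$ is flat on $P$, then $\|\pi\|\le2/K$, and (2) gives
$$\|B\pi-\mathbf 1_R\|\le C\sqrt N/K.\tag{3}$$

**Lemma 3** (Flat null vector). *Let $(z_\alpha)_{\alpha\in T}$ be i.i.d. symmetric random vectors in $\mathbb R^r$, with $r=o(|T|)$. With high probability, some flat $\pi$ on $T$ satisfies $\sum_\alpha\pi_\alpha z_\alpha=0$.*

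*Proof.* By symmetry, each halfspace $\{z:\langle y,z\rangle\le0\}$ has probability at least $1/2$. These halfspaces have VC dimension at most $r$. Their empirical probabilities therefore have expected uniform deviation $O(\sqrt{r/|T|})$ (Vershynin, 2018, Theorem 8.3.23). So with high probability each halfspace contains at least $|T|/4$ of the points.

The uniform distribution on those points is flat. Thus for every $y$, some flat $\pi$ has $\langle y,\sum_\alpha\pi_\alpha z_\alpha\rangle\le0$. The compact convex set $\{\sum_\alpha\pi_\alpha z_\alpha:\pi\text{ flat}\}$ cannot be strictly separated from the origin, so it contains the origin. ∎

### 4.2 Signal Contexts and the Reduction

Our instances have one basis function for each pair, and some additional ones. We extend $B$ by zero columns for the latter. Each instance has one *signal context* for every $j\in V_0$. Its response is $(1+\xi_j)/2$, where $\xi_j\in\{\pm1\}$ and
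$$\mathbb E_\theta\,\xi_j=\gamma[B\theta]_j .$$

An estimator that knows $R$ can use these responses to correct a preliminary estimate $\tilde\theta\in\Delta^{d-1}$. Let $\Pi$ be the orthogonal projection onto the span of $\mathbf 1_R$, and put
$$\tilde b=(I-\Pi)B\tilde\theta+\Pi\xi/\gamma .$$
Let $x$ be the restriction of $\tilde\theta-\theta$ to the pairs. Then
$$\mathbb E_\theta\|\tilde b-B\theta\|\overset{(a)}\le\mathbb E_\theta\|(I-\Pi)Bx\|+\frac1\gamma\overset{(b)}\le6\sqrt N\,\mathbb E_\theta\|x\|+\frac C\gamma,\tag{4}$$
where (a) holds because $\Pi$ has rank one and the $\xi_j$ are independent with variance at most $1$, and (b) follows from (2), $\|x\|_1\le2$, and $L^2\le1/\gamma$.

Without knowledge of $R$, even a much cruder estimate of $B\theta$ is hard to compute.

**Lemma 4** (Reduction). *Fix a rational $w\in(0,1]$. Suppose an instance with these signal contexts is built in polynomial time from $B$ and independent randomness. Suppose that with high probability it has a parameter $\theta_*$ with the following properties:*

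1. *The restriction of $\theta_*$ to the pairs is $w\pi$, where $\pi$ is flat on $P$.*
2. *Under $\theta_*$, the responses at the other contexts have a fixed law that can be sampled in polynomial time.*
3. *A fixed polynomial-time algorithm, given the instance and its responses, outputs $\hat b$ with $\mathbb E_{\theta_*}\|\hat b-B\theta_*\|=o(\sqrt K)$.*

*Then Hypothesis 1 is false.*

*Proof.* For each $z\in V_3$, do the following. Draw independent signs $\xi_j$ with means $w\gamma G_{jz}$, and draw the other responses from the law in property 2. Compute $\hat b$ and set $\hat R=\{j:\hat b_j>w/2\}$. Collect the vertices adjacent to at least $3|\hat R|/4$ members of $\hat R$, and output them if they form a clique of the required size. The sampling can be implemented with fair coins up to negligible error.

Consider the run in which $z$ is the first vertex of $Q_3$. Condition on the instance and on $B$, and suppose that (2) and the three properties hold. For $j\in R$, we have $G_{jz}=1$. For $j\notin R$, the $G_{jz}$ are independent uniform signs. So the simulated $\xi_j$ are independent with mean vector $w\gamma\mathbf 1_R$, whereas under $\theta_*$ their mean vector is $w\gamma B\pi$. By (3), the Kullback–Leibler divergence between the two laws is at most
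$$C\gamma^2\|B\pi-\mathbf 1_R\|^2\le C\gamma^2N/K^2\le C/L^2.$$
By Pinsker's inequality, the simulated responses are within total variation $o(1)$ of responses drawn under $\theta_*$.

Since $\sqrt N/K=o(\sqrt K)$, property 3, Markov's inequality, and (3) give $\|\hat b-w\mathbf 1_R\|=o(\sqrt K)$ with high probability. Hence $|\hat R\triangle R|=o(K)$.

Every vertex of $Q$ is adjacent to at least $|R|-1$ members of $R$. By Hoeffding's inequality and a union bound, with high probability every other vertex is adjacent to at most $0.6|R|$ of them. So this run outputs $Q$ with high probability. ∎

### 4.3 A Multiscale Sketch

Let $\mathcal H$ consist of the powers $1,400,400^2,\dots$ that do not exceed $m/(12L)$. Write $J=|\mathcal H|\le L$ and $M=Jm\le K^2/L$. Partition $[M]$ into sets $I_h$ of size $m$, one for each *scale* $h\in\mathcal H$. For $r\in I_h$ and each pair $\alpha$, draw independently
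$$a_{r\alpha}=\begin{cases}+h\text{ or }-h,&\text{each with probability }1/(2h),\\0,&\text{otherwise.}\end{cases}$$
Let $\mathcal U_h$ be the set of vectors in $\{0,\pm1\}^{V_1\times V_2}$ with exactly $h$ nonzero entries, so that $|\mathcal U_h|\le(2N^2)^h$. For $u\in\mathcal U_h$, define the linear functional
$$\Lambda_u(x)=\frac1m\sum_{r\in I_h}\operatorname{sgn}\langle a_r,u\rangle\,\langle a_r,x\rangle .$$

**Lemma 5** (Sketch). *With high probability, the following two statements hold.*

*(i) For every scale $h$, pair $\alpha$, and row $r$,*
$$\frac1m\sum_{r'\in I_h}|a_{r'\alpha}|\le2,\qquad\frac1{|P|}\sum_{\alpha'\in P}|a_{r\alpha'}|\le2 .$$

*(ii) Suppose $\|x\|_1\le2$ and $|\Lambda_u(x)|\le2\sqrt{hL/m}$ for all $h\in\mathcal H$ and $u\in\mathcal U_h$. Then $\|x\|\le CL^2/K$.*

*Proof.* Since $|P|\ge m$, the multiplicative Chernoff bound shows that each inequality in (i) fails with probability at most $e^{-m/(3h)}\le N^{-4}$, where $h$ is the relevant scale. A union bound proves (i).

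For (ii), fix $u\in\mathcal U_h$ and $r\in I_h$. The entries of $a_r$ are i.i.d. and symmetric, so
$$\mathbb E\Lambda_u(x)=c_h\langle u,x\rangle,\qquad c_h=\frac{\mathbb E|\langle a_r,u\rangle|}{h}.$$
The triangle inequality gives $c_h\le1$. With probability $(1-1/h)^{h-1}\ge1/e$, exactly one entry of $a_r$ on the support of $u$ is nonzero. Hence $c_h\ge1/e$.

Let $h'=\lceil h/400\rceil$ and $v\in\mathcal U_{h'}$. The quantity $\Lambda_u(v/h')$ is an average of $m$ i.i.d. terms. Each is bounded in absolute value by $400$ times a binomial variable with mean $h'/h\le1$, so its subexponential norm is at most an absolute constant. There are at most $(2N^2)^{2h}$ choices of $(u,v)$, and $hL\le m$. Bernstein's inequality and a union bound therefore give, with high probability and for all $h,u,v$,
$$\big|\Lambda_u(v/h')-c_h\langle u,v/h'\rangle\big|\le C\sqrt{hL/m}.$$
The vectors $v/h'$ are the vertices of $\{x:\|x\|_1\le1,\ \|x\|_\infty\le1/h'\}$. Consequently,
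$$|\Lambda_u(x)-c_h\langle u,x\rangle|\le C\sqrt{hL/m}\quad\text{whenever }\|x\|_1\le2\text{ and }\|x\|_\infty\le2/h'.\tag{5}$$
For arbitrary $x$, part (i) gives the cruder bound
$$|\Lambda_u(x)-c_h\langle u,x\rangle|\le3\|x\|_1.\tag{6}$$

Now let $x$ satisfy the assumptions of (ii). Write $T_l$ for the sum of its $l$ largest absolute entries, and choose $u\in\mathcal U_h$ with $\langle u,x\rangle=T_h$. For $h=1$, inequality (5) applies to $x$ itself and gives $T_1\le C\sqrt{L/m}$. For $h>1$, apply (6) to the $h'$ largest entries of $x$ and (5) to the rest. This gives
$$T_h/e\le3T_{h'}+C\sqrt{hL/m}.$$
Since $h=400h'$ and $3e/20<1/2$,
$$\frac{T_h}{\sqrt h}\le\frac12\cdot\frac{T_{h'}}{\sqrt{h'}}+C\sqrt{\frac Lm}.$$
By induction, $T_h\le C\sqrt{hL/m}$ at every scale.

Consecutive scales have a constant ratio. So the same bound, with a larger constant, holds for every integer $l\le h_{\max}=\max\mathcal H$. The $l$th largest entry of $x$ is therefore at most $C\sqrt{L/(ml)}$ for such $l$. All later entries are at most $2/h_{\max}$, and $h_{\max}\ge m/(4800L)$. It follows that
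$$\|x\|^2\le\frac{CL}m\sum_{l\le h_{\max}}\frac1l+\frac4{h_{\max}}\le\frac{CL^2}m\le\frac{CL^4}{K^2}.\qquad∎$$

### 4.4 Completing the Proof

*Proof of Theorem 2.* Suppose such an estimator exists, and take $\delta=\min\{\varepsilon/2,1/10\}$.

**The instance.** Consider the $2M+1$ symbols $(r,\sigma)\in[M]\times\{\pm1\}$ and $\perp$. Assign to each pair $\alpha$ the distribution
$$q_\alpha(r,\sigma)=\frac{(\sigma a_{r\alpha})_+}{2M},$$
with the remaining mass on $\perp$. This is well defined by the first bound in Lemma 5(i). The reduction stops if that bound fails.

Add $M+1$ *filler* basis functions. Filler $r\in[M]$ is assigned the uniform distribution on $\{(r,1),(r,-1)\}$, and the last filler is assigned the point mass at $\perp$.

Besides the $N$ signal contexts, the instance has $N$ identical *sketch contexts*. Number the symbols from $0$ to $2M$. At a sketch context, a basis function draws a symbol $k$ from its assigned distribution and an independent uniform $Z\in\{0,\dots,N-1\}$. The response is
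$$\frac1N\Big(Z+\frac k{2M+1}\Big).$$
The symbol can be read from the response. Every such law puts mass $1/N$ on each interval $[l/N,(l+1)/N)$, so any two of these CDFs differ by at most $1/N$ everywhere.

We have $n=2N$ and $d=N^2+M+1\le n^2$. At signal context $j$, the CDF equals $(1-\gamma[B\theta]_j)/2$ on $[0,1)$. Hence
$$\|\theta-\theta'\|_{U_n}\le\frac{\gamma\|B(\theta-\theta')\|}{\sqrt N}+\frac1N.\tag{7}$$

**The minimax risk.** Fix $B$ and $a$ for which Lemmas 2 and 5 hold, and let $\theta\in\Delta^{d-1}$ be arbitrary. For $u\in\mathcal U_h$, define
$$\psi_u(r,\sigma)=2J\sigma\operatorname{sgn}\langle a_r,u\rangle\,\mathbb 1\{r\in I_h\},\qquad\psi_u(\perp)=0 .$$
Let $\bar\psi_u$ be its average over the sketch responses. Fillers contribute zero to its mean, so $\mathbb E_\theta\bar\psi_u=\Lambda_u(\theta)$, where $\Lambda_u$ acts on the pair coordinates. Hoeffding's inequality and $J^2m\le K^2$ give
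$$\mathbb P_\theta\Big(|\bar\psi_u-\Lambda_u(\theta)|>\sqrt{hL/m}\Big)\le2\exp\Big(-\frac{N}{8K^2}\,hL\Big).$$
Since $N/K^2\to\infty$, the sum of these probabilities over all $h$ and $u$ is at most $1/N$.

Let $\tilde\theta$ minimize $\max_{h,u}h^{-1/2}|\bar\psi_u-\Lambda_u(\cdot)|$ over the simplex. With probability at least $1-1/N$, the restriction $x$ of $\tilde\theta-\theta$ to the pairs satisfies the assumptions of Lemma 5(ii). Thus $\mathbb E_\theta\|x\|\le CL^2/K$, and (4) yields
$$\gamma\,\mathbb E_\theta\|\tilde b-B\theta\|\le C\gamma\sqrt N L^2/K+C\le CL .$$
Let $\hat\theta$ minimize $\|B\theta'-\tilde b\|$ over $\theta'\in\Delta^{d-1}$. Then $\|B(\hat\theta-\theta)\|\le2\|\tilde b-B\theta\|$, so (7) gives
$$\mathfrak R_{U_n}\le\frac{C_0\log n}{\sqrt n}$$
with an absolute constant $C_0$. This estimator uses $R$, which is permitted because $R$ is fixed along with the instance and does not depend on $\theta$.

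**The hard parameter.** The columns $(a_{r\alpha})_{r\in[M]}$ for $\alpha\in P$ are i.i.d. and symmetric, and $M=o(|P|)$. By Lemma 3, with high probability some flat $\pi$ on $P$ satisfies $\langle a_r,\pi\rangle=0$ for all $r$.

Give the pairs the weights $\pi/8$. Their contribution to the symbol $(r,\sigma)$ is
$$\frac1{16M}\sum_\alpha\pi_\alpha(\sigma a_{r\alpha})_+\overset{(a)}=\frac1{32M}\sum_\alpha\pi_\alpha|a_{r\alpha}|\overset{(b)}\le\frac1{4M},$$
where (a) uses $\langle a_r,\pi\rangle=0$, and (b) uses flatness and Lemma 5(i). This contribution is the same for both signs. The pairs contribute at most $1/8$ to $\perp$.

We can therefore choose nonnegative filler weights so that each $(r,\sigma)$ has probability exactly $1/(4M)$ and $\perp$ has probability $1/2$. These probabilities sum to one, so the weights form a parameter $\theta_*\in\Delta^{d-1}$. It has properties 1 and 2 of Lemma 4 with $w=1/8$.

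**The contradiction.** With high probability, the instance belongs to the class on which the assumed estimator $\hat F$ is accurate. At each signal context, set $\hat b_j=(1-2\int\hat F_j\,d\mathfrak m)/\gamma$. By Jensen's inequality,
$$\mathbb E_{\theta_*}\|\hat b-B\theta_*\|\le\frac{2\sqrt n}\gamma\,n^{-1/4-\varepsilon}=O\big(LN^{1/4-\varepsilon+\delta}\big).$$
This is $o(\sqrt K)$, because $\sqrt K\asymp N^{1/4-\delta/2}$ and $\varepsilon\ge2\delta$. Lemma 4 now contradicts Hypothesis 1. ∎

## 5 Conclusion

Under the planted clique hypothesis, polynomial-time contextual CDF regression can guarantee the square root of the minimax risk and no higher power of it. For the CDFs, the rate $n^{-1/4}$ of least squares cannot be improved efficiently even when the parametric rate is statistically attainable. A condition that guarantees fast rates for an efficient estimator must therefore be strictly stronger than the existence of an estimator with those rates.

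Three questions remain open. The first is whether a polynomial gap follows from a worst-case complexity assumption. The second is whether a gap persists when the basis may be preprocessed without a time limit, which would make our instances easy. The third concerns very sparse weights. The hard parameter in Theorem 2 has $o(n)$ nonzero entries, but far more than $\sqrt n$. Our results therefore do not decide whether improper polynomial-time estimators can attain $\tilde O(\sqrt{s/n})$ on every basis when $s\ll\sqrt n$.

## A Notation

The probability simplex in $\mathbb R^d$ is $\Delta^{d-1}$, with vertices $e_1,\dots,e_d$. We write $\|x\|$ for the Euclidean norm and $\|x\|_A=\sqrt{x^\top Ax}$. For a set $T$ of indices, $x(T)=\sum_{i\in T}x_i$, and $\mathbf 1_T$ is its indicator vector. We use $[M]=\{1,\dots,M\}$, $t_+=\max\{t,0\}$, and $\operatorname{sgn}0=0$.

The letters $C,c$ denote positive absolute constants that may change between lines. "With high probability" means with probability $1-o(1)$ as $N\to\infty$ with $\delta$ fixed. The notation $\tilde O$ hides powers of $\log(nd)$.

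## B Proof of the Upper Bound

Let $p_{j\theta}$ be the probability mass function of $y^{(j)}$ under $\theta$, and write $\mathfrak R=\mathfrak R_A$. We may assume $D>0$. With the convention $0/0=0$, define
$$V(\theta,\theta')=\sum_{j,y}\frac{(p_{j\theta}(y)-p_{j\theta'}(y))^2}{p_{j\theta}(y)+p_{j\theta'}(y)}.$$

**Lemma 6** (Two-point bound). *All $\theta,\theta'\in\Delta^{d-1}$ satisfy $\|\theta-\theta'\|_A\le4\mathfrak R\,\big(1+2\sqrt{V(\theta,\theta')}\big)$.*

*Proof.* The squared Hellinger distance is subadditive over independent observations, and $(\sqrt p-\sqrt q)^2\le(p-q)^2/(p+q)$. So the total variation distance between the two sample laws is at most $\sqrt V$. If $V\le1/4$, Le Cam's two-point bound gives $\|\theta-\theta'\|_A\le4\mathfrak R$.

Otherwise, contract both points toward their midpoint by the factor $1/(2\sqrt V)$. The denominators in $V$ are unchanged, so the new pair has $V=1/4$, and the first case applies. ∎

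*Proof of Theorem 1.* Let $\ell=\lceil\log2d\rceil$. For each $l\in[d]$, put $c^{(l)}=A(e_l-e_1)$. We estimate $\langle c^{(l)},\theta\rangle$ by the duality method of Juditsky & Nemirovski (2009) and Polyanskiy & Wu (2019).

**Choosing the test functions.** Fix $c=c^{(l)}$. Minimize $t+\ell\lambda$ over $t,b\in\mathbb R$, $\lambda>0$, and functions $\psi_j$ on the possible responses with $|\psi_j|\le\lambda$, subject to
$$\Big|b+\sum_j\mathbb E_\theta\psi_j(y^{(j)})-\langle c,\theta\rangle\Big|+\frac1\lambda\sum_j\mathbb E_\theta\psi_j(y^{(j)})^2\le t\tag{8}$$
for $\theta=e_1,\dots,e_d$. This is a second-order cone program of polynomial size. By convexity, (8) then holds on the whole simplex.

Fix $\lambda$. After optimizing $b$, the least feasible $t$ is
$$\frac12\min_{|\psi|\le\lambda}\max_{\theta,\theta'}\Big\{\langle c,\theta'-\theta\rangle+\sum_{j,y}\Big[\psi_j(p_{j\theta}-p_{j\theta'})+\frac{\psi_j^2}\lambda(p_{j\theta}+p_{j\theta'})\Big](y)\Big\}.$$
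The objective is convex in $\psi$ and affine in $(\theta,\theta')$, and both domains are compact and convex. By the minimax theorem we may exchange the minimum and the maximum. The choice
$$\psi_j=-\frac\lambda2\cdot\frac{p_{j\theta}-p_{j\theta'}}{p_{j\theta}+p_{j\theta'}}$$
makes the sum equal to $-\lambda V(\theta,\theta')/4$. Since $\langle c,\theta'-\theta\rangle\le D\|\theta'-\theta\|_A$, Lemma 6 gives
$$t\le\frac12\max_{V\ge0}\Big\{4D\mathfrak R(1+2\sqrt V)-\frac{\lambda V}4\Big\}=2D\mathfrak R+\frac{32(D\mathfrak R)^2}\lambda .$$
Taking $\lambda=D\mathfrak R/\sqrt\ell$ shows that the optimal value is at most $35D\mathfrak R\sqrt\ell$.

The algorithm does not need to know $\mathfrak R$. Lemma 6 and $V\le2n$ give $D/(16\sqrt n)\le\mathfrak R\le D$. So it may restrict $\lambda$ to $[D^2/(16n\ell),D^2]$ and solve the program to additive accuracy $D^2/(16n)$. This takes polynomial time and yields a feasible solution with value at most $36D\mathfrak R\sqrt\ell$.

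**Error of the linear estimates.** Set $\hat c=b+\sum_j\psi_j(y^{(j)})$ and $E=\hat c-\langle c,\theta\rangle$. Independence, the inequality $e^z\le1+z+z^2$ for $|z|\le1$, and (8) give
$$\mathbb E_\theta\,e^{\pm E/\lambda}\le e^{t/\lambda}.$$
Integrating the resulting tail bound yields $\mathbb E_\theta(|E|-t-\ell\lambda)_+\le2\lambda e^{-\ell}\le\lambda/d$. Restoring the index $l$, we obtain
$$\mathbb E_\theta\max_l|E_l|\le2\max_l(t_l+\ell\lambda_l)\le72D\mathfrak R\sqrt\ell .\tag{9}$$

**The estimator.** Let $\hat\theta$ solve the linear program
$$\min_{\theta'\in\Delta^{d-1}}\max_l\big|\hat c_l-\langle c^{(l)},\theta'\rangle\big|,$$
and put $x=\hat\theta-\theta$. Then
$$\|x\|_A^2\overset{(a)}=\sum_lx_l\langle c^{(l)},x\rangle\overset{(b)}\le2\max_l|\langle c^{(l)},x\rangle|\overset{(c)}\le4\max_l|E_l|,$$
where (a) uses $\sum_lx_l=0$, (b) uses $\|x\|_1\le2$, and (c) follows from the optimality of $\hat\theta$ and the triangle inequality. Taking expectations and applying (9) completes the proof. ∎

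## C Proof of the Weight Lower Bound

*Proof of Theorem 3.* Suppose such an estimator exists. We use the notation of Section 4 with $\delta=\min\{\varepsilon,1/10\}$, and set
$$\tau=\frac{L^2}K,\qquad\beta=\frac K{8NL^2}.$$

**The instance.** The basis consists of the $N^2$ pairs, $N$ *idle* functions, and $N$ *readout* functions indexed by $V_0$. Write $\theta=(\theta',\theta'')$, where $\theta'$ contains the pair and idle weights and $\theta''$ contains the readout weights. Let $W$ be an $m\times(N^2+N)$ matrix of independent uniform signs.

Every response is $(1+\xi)/2$ for a sign $\xi$. The contexts are as follows.

| Context | Copies | Mean of $\xi$ |
|---|---|---|
| Signal $j\in V_0$ | $1$ | $\gamma[B\theta]_j$ |
| Check $r\in[m]$ | $N^2$ | $\frac12[W\theta']_r$ |
| Link $j\in V_0$ | $N^2$ | $\frac12\big(\beta[B\theta]_j+\beta\tau-\theta''_j\big)$ |

Each mean is affine in $\theta$ and lies in $[-1/2,1/2]$ at every vertex of the simplex. This defines a Bernoulli instance with parameters in $[1/4,3/4]$, with $n\asymp N^3$ and $d\le n$.

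**The minimax risk.** With high probability, (2) holds and $W$ satisfies the conclusion of Lemma 1. Let $\bar\xi^{\,\mathrm c}$ and $\bar\xi^{\,\mathrm l}$ be the vectors of average signs at the check and link contexts.

Choose $\tilde\theta\in\Delta^{d-1}$ to minimize $\|W\tilde\theta'-2\bar\xi^{\,\mathrm c}\|$. Then $\mathbb E_\theta\|W(\tilde\theta'-\theta')\|\le4\sqrt m/N$, and the lower bound in Lemma 1 gives
$$\mathbb E_\theta\|\tilde\theta'-\theta'\|\le\frac8N+\frac{CL^2}{\sqrt m}\le\frac{CL^3}K .$$
By (4), the corrected vector $\tilde b$ satisfies $\mathbb E_\theta\|\tilde b-B\theta\|\le C\sqrt NL^3/K$.

Estimate $\theta''$ by $\beta\tilde b+\beta\tau\mathbf 1_{V_0}-2\bar\xi^{\,\mathrm l}$. Its expected error is at most
$$\frac{C\beta\sqrt NL^3}K+\frac2{\sqrt N}\le\frac{CL}{\sqrt N}.$$
Combining the two estimates and projecting onto the simplex, we obtain $\mathfrak R_I\le CL^3/K\le n^{-1/6+\varepsilon}$ for large $N$.

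**The hard parameter.** Apply Lemma 3 to the columns of $W$ indexed by $P$, and separately to the idle columns. With high probability there are flat vectors $\pi$ on $P$ and $\pi_0$ on the idle functions with $W\pi=W\pi_0=0$. Choose them as functions of $W$ and $Q$ only. They are then independent of the edges outside the clique.

For $j\in R$, we have $[B\pi]_j=1$. For $j\notin R$,
$$[B\pi]_j=\sum_{u\in Q_1}G_{ju}\sum_{v\in Q_2}\pi_{uv}G_{jv}.$$
Since $\pi_{uv}\le4/K^2$, Hoeffding's inequality bounds all the inner sums by $C\sqrt{L/K^3}$ with high probability. A second application, conditional on the inner sums, gives $|[B\pi]_j|\le CL/K\le\tau$ for all $j\notin R$ with high probability.

Give the pairs the weights $\pi/2$, and give readout $j$ the weight $\beta([B\pi]_j/2+\tau)$. The readout weights are nonnegative, and their sum is at most $\beta K+\frac32\beta N\tau\le1/2$. Distribute the remaining mass over the idle functions in proportion to $\pi_0$, and call the result $\theta_*$.

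All check and link means vanish exactly at $\theta_*$, so those responses are independent fair coins. Thus $\theta_*$ has properties 1 and 2 of Lemma 4 with $w=1/2$.

**The contradiction.** From the assumed estimator $\hat\theta$, form $\hat b=\hat\theta''/\beta-\tau\mathbf 1_{V_0}$. Since $\theta_*''/\beta-\tau\mathbf 1_{V_0}=B\theta_*$,
$$\mathbb E_{\theta_*}\|\hat b-B\theta_*\|\le\frac{n^{-1/12-\varepsilon}}\beta=O\big(L^2N^{1/4-3\varepsilon+\delta}\big)=o(\sqrt K).$$
Lemma 4 contradicts Hypothesis 1. ∎
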